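# A Greedy Tree That Is Accurate at Every Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy decision tree chooses each cut by maximizing a score computed from the labels in the current cell. Such trees can be unreliable at particular inputs: as shown by Cattaneo, Klusowski and Tian (2022), CART can converge more slowly than any polynomial even when the target is constant. Pointwise guarantees that cover all smooth targets avoid this by forcing cuts to be balanced and to visit every coordinate.

We show that the Kolmogorov–Smirnov criterion of Friedman (1977), which is CART's score without the division by child sizes, needs no forced cuts. For binary labels with Hölder class densities bounded away from zero, in any fixed dimension, its mean squared error is polynomially small at every point. This includes targets for which the same greedy tree, grown on the population, is inconsistent. Multiplying the score by the length of the side being cut gives a single tree with a polynomial rate in the supremum norm over the same class. The main step is to prove that sampling noise makes the tree explore, even though every level reuses the same sample.

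## 1 Introduction

Decision trees are often used to make statements about individuals. For example, a tree trained on patient records sends a new patient with features $x$ to a leaf, and reports the disease frequency in that leaf as an estimate of the risk $f(x)=\Pr[Y=1\mid X=x]$. A small error on average over patients says little about this particular patient. We would like the estimate to be accurate at every $x$.

Trees are usually grown greedily. A cut along coordinate $j$ at threshold $t$ divides a cell $A$ into two children $A^-$ and $A^+$. Write $N(\cdot)$ for the number of sample points in a set and $\bar Y_A$ for the average label in $A$. The *residual sum* of the cut is
$$S(A;j,t)=\sum_{i:\,X_i\in A^-}(Y_i-\bar Y_A).$$
CART (Breiman et al., 1984) maximizes $S^2/N(A^-)+S^2/N(A^+)$.

### 1.1 Two Obstacles for Greedy Trees

The first obstacle is that the denominators reward cuts that isolate a few points.

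**Example 1.1** (Tiny leaves, cf. Cattaneo et al., 2022). Take one feature and $n$ fair coin flips as labels. With probability $2^{-m}$, the $m$ leftmost labels are all $1$. They contribute about $\sqrt m/2$ to the square root of CART's score at position $m$, and at most $\sqrt m/4$ beyond position $4m$. By the law of the iterated logarithm, the other labels typically contribute $O(\sqrt{\log\log n})$ at all positions. If $m$ is a large multiple of $\log\log n$, the first cut therefore isolates at most $4m$ points, whose average is a constant away from $1/2$. If cells this small are not split again, the mean squared error at the left endpoint is at least $1/\mathrm{polylog}(n)$.

The second obstacle is that a cut examines one coordinate at a time.

**Example 1.2** (Hidden interactions). Let $X$ be uniform on $[0,1]^3$ and let
$$f(x)=\tfrac12+(x_1-\tfrac12)(x_2-\tfrac12)+\tfrac18x_3 .$$
In any cell $[0,1]^2\times I$, the cuts along $x_1$ and $x_2$ have population score zero, while the cuts along $x_3$ have positive score. A greedy tree grown on the population cuts $x_3$ forever and never learns the interaction.

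### 1.2 Our Goal: Accuracy Everywhere without Forced Cuts

The standard remedy is to overrule the score. Gordon and Olshen (1978) obtained consistent versions of Friedman's rule by adding quantile cuts. Later pointwise analyses prescribe balanced cuts and random coordinates (Wager and Athey, 2018), or cells of bounded aspect ratio (Bettinger et al., 2025). Without such safeguards, Cattaneo et al. (2022, 2025) rule out polynomial uniform rates for CART-type trees. This leaves the following question.

> Can a tree that simply maximizes a score over all cuts, and stops by cell size, converge at a polynomial rate at every point for every smooth target?

### 1.3 An Outline of Our Contributions

We answer the question positively, using the following rules.

**Definition 1.3** (Unnormalized rules). Let $\ell_j(A)$ be the length of side $j$ of $A$. The *plain rule* maximizes $S(A;j,t)^2$. The *weighted rule* maximizes $\ell_j(A)\,S(A;j,t)^2$. Under either rule, a cell is cut exactly when it holds at least $k$ points, and $\hat f(x)$ is the average label in the leaf of $x$.

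If $\hat F_y$ is the empirical distribution function of coordinate $j$ among the $N_y$ points of $A$ with label $y$, then $S=\frac{N_0N_1}{N_0+N_1}(\hat F_1(t)-\hat F_0(t))$. So the plain rule is the Kolmogorov–Smirnov criterion of Friedman (1977).

**Accuracy at Every Point.** Our main result concerns this criterion as it stands.

**Theorem** (Informal, Theorem 4.1). *For Hölder class densities bounded away from zero, the plain rule with a suitable $k$ satisfies $\sup_x\mathbb E(\hat f(x)-f(x))^2\le n^{-c}$ for some $c>0$.*

The tree uses no pruning, sample splitting or feature subsampling. The theorem covers Example 1.2, so it does not follow from closeness to the population tree.

**Uniform Accuracy.** We also bound the largest error of a fitted model.

**Theorem** (Informal, Section 5). *With high probability, $\|\hat f-f\|_\infty$ is polynomially small for:*

- *a single tree grown by the weighted rule, on the same class;*
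- *a single tree grown by either rule, on additive targets with uniform features, with an exponent that depends on the number of relevant coordinates and not on the dimension;*
- *a subsampled forest of plain trees, on the same class as in Theorem 4.1.*

**Limitations.** The dimension is fixed, and we do not claim optimal exponents. The exponent in Theorem 4.1 is small and we do not compute it. We do not settle whether a single plain tree converges in the supremum norm on the whole Hölder class. Real responses are handled only through randomized rounding (Remark 2.2).

### 1.4 Technical Overview

The first obstacle is the easier one. In every cell with $N$ points, noise alone produces a residual sum of order at least $\sqrt{N/\log n}$. A tiny child cannot produce a sum this large, so it is never selected.

For the second obstacle, follow the cells that contain a point $x$. Once a side is short enough, its signal falls below the noise. The long sides have noise of the same order, so they should sometimes win. The difficulty is that the current cell was selected using the same data. Two ideas handle this.

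**Fresh Randomness from Permutations.** A cut depends on the data only through the multisets of (coordinate value, label) pairs, one for each coordinate. Permuting the values of coordinate $j$ among equally labeled points of a cell changes neither its cut nor any earlier cut. It does change the residual sums along $j$ in the children, by order $\sqrt N$. Hence coordinate $j$ beats any competitor of size $O(\sqrt N)$ with constant conditional probability.

**Constant Noise at Most Scales.** A union bound over cells only bounds the competitors by $O(\sqrt{N\log n})$, which is too weak. However, the dyadic side lengths of nested cells trace a monotone lattice path, and there are only polynomially many such paths. We show that along all of them, the noise is $\Theta(\sqrt N)$ at most scales. The long sides then win a constant fraction of $\Theta(\log n)$ contests, and one of them shrinks polynomially. Repeating the argument $d$ times shrinks every side.

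### 1.5 Related Work

**Consistency of Greedy Trees.** General consistency theorems assume or force small cells (Gordon and Olshen, 1978; Breiman et al., 1984; Devroye et al., 1996, Chapter 20, which also discusses checkerboard counterexamples). Analyses of CART's average error use additivity (Scornet et al., 2015; Klusowski and Tian, 2024) or a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Example 1.2 satisfies neither.

**Pointwise Accuracy.** The preference for end cuts was identified by Breiman et al. (1984) and studied further by Ishwaran (2015). Cattaneo et al. (2022, 2025) turned it into lower bounds. Xu et al. (2026) study how stopping rules affect CART's pointwise rates, and argue that optimal rates require preventing noise-driven cuts. Our proof depends on such cuts. We know of no earlier pointwise guarantee over a whole Hölder class for a tree that maximizes a label-dependent score over all cuts.

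**Unnormalized Scores and Tools.** Zhang and Ma (2026) propose the plain rule for regression as a covariance criterion, and give guarantees parallel to those known for CART. Hartline et al. (2026) measure calibration by integrating unnormalized squared residual sums over a threshold. The weighted score is an analogue of that integral, with length times maximum in its place. The independent pair swaps in Lemma 4.4 are the device used to sample conditional permutations by Berrett et al. (2020). The union bound over lattice paths is familiar from percolation.

### 1.6 Paper Organization

Section 2 gives the model. Section 3 shows that leaves are large. Section 4 proves the pointwise bound, and Section 5 proves the uniform bounds. Appendix A collects standard estimates.

## 2 Preliminaries

### 2.1 Model and Trees

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. The following assumption holds throughout.

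**Assumption 2.1.** For $y\in\{0,1\}$, the measure $P_y(B)=\Pr[X\in B,Y=y]$ has a density $p_y$ with
$$\kappa\le p_y\le1/\kappa,\qquad |p_y(z)-p_y(z')|\le L\|z-z'\|_\infty^\beta,$$
where $\kappa>0$ and $\beta\in(0,1]$.

Thus $f=p_1/(p_0+p_1)$ is $\beta$-Hölder and takes values in $[\kappa^2/2,1-\kappa^2/2]$.

**Remark 2.2.** Suppose a response $W\in[0,1]$ has a Hölder conditional mean, and $X$ has a positive Hölder density. Drawing $Y\sim\mathrm{Ber}(1/4+W/2)$ gives Assumption 2.1. Our bounds then apply to $2\hat f-1/2$ as an estimate of $\mathbb E[W\mid X]$, even if $W$ is noiseless.

The constants $c,C>0$ depend only on $(d,\kappa,L,\beta)$ and may change between occurrences. We take $n$ large in terms of all fixed constants. All $o(1)$ terms are uniform over boxes and points.

A *box* is a product of intervals, and $|B|$ is its volume. A cut $(j,t)$ has children $A^-=\{z\in A:z_j\le t\}$ and $A^+=A\setminus A^-$. It is *$b$-balanced* if both have volume at least $b|A|$.

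The candidate thresholds are the $j$-th coordinates of the points in $A$, except the largest. Ties go to the smallest $j$ and then the smallest $t$. Put $D_j(A)=\max_t|S(A;j,t)|$. This maximum is the same over candidates as over all real $t$. Under either rule, a cut along $j$ attains $D_j(A)$.

The *full path* of $x$ is the sequence $[0,1]^d=A_0\supset A_1\supset\cdots$ of cells containing $x$ when $k=2$. For larger $k$, the path is an initial segment of it.

### 2.2 Signal and Noise

Let $N_y(B)$ count the points in $B$ with label $y$. Define $P=P_0+P_1$, $f_A=P_1(A)/P(A)$, and
$$\nu_y(B)=N_y(B)-nP_y(B),\qquad \xi_A(B)=(1-f_A)\nu_1(B)-f_A\nu_0(B).$$
The *signal* of a cut is $S^\circ(A;j,t)=n\big(P_1(A^-)-f_AP(A^-)\big)$, and its *noise* is $Z=S-S^\circ$. Since $\xi_A(A)=N(A)(\bar Y_A-f_A)$, either child $A'$ satisfies
$$Z(A;j,t)=\pm\Big(\xi_A(A')-\frac{N(A')}{N(A)}\,\xi_A(A)\Big),\tag{1}$$
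with the plus sign for $A'=A^-$.

Short sides carry little signal, and cutting them only rescales the other signals.

**Lemma 2.3.** *Let $A'$ be a child of $A$ under a cut $(i,t)$, and let $\theta=|A'|/|A|$. Then $P_y(A')=\theta P_y(A)\big(1+O(\ell_i(A)^\beta)\big)$. Moreover:*

*(a) $|S^\circ(A;i,t)|\le Cn|A'|\,\ell_i(A)^\beta$;*

*(b) $|S^\circ(A';j,t')-\theta S^\circ(A;j,t')|\le Cn|A'|\,\ell_i(A)^\beta$ for all $j\ne i$ and all $t'$.*

*Proof.* On a segment of $A$ parallel to axis $i$, the density $p_y$ varies by a factor of at most $1+(L/\kappa)\ell_i(A)^\beta$. Integrating gives the first claim. It implies $f_{A'}=f_A+O(\ell_i(A)^\beta)$, which is (a). For (b), also apply the first claim to the box $A\cap\{z_j\le t'\}$. ∎

## 3 Unnormalized Scores Keep Leaves Large

This section reduces accuracy to finding a well-populated cell on which $f$ varies little. We begin with two bounds that hold for all boxes at once.

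**Lemma 3.1.** *With probability at least $1-2/n$, every box $B\subseteq[0,1]^d$ satisfies:*

*(a) $|\nu_y(B)|\le C\big(\sqrt{n|B|\log n}+\log n\big)$ for both $y$;*

*(b) if $N(B)\ge\log^2n$, then $D_j(B)\ge c\sqrt{N(B)/\log n}$ for every $j$.*

*Proof.* For (a), apply Bernstein's inequality to the polynomially many boxes with corners on the grid of step $1/n$. Any box lies between two such boxes (the inner one possibly empty) whose volumes differ by at most $4d/n$.

For (b), condition on the features. Boxes select at most $n^{2d}$ nonempty sets of points. Fix such a set of size $N\ge\log^2n$, a coordinate $j$, and a number $\mu\in\{0,1/N,\dots,1\}$. In the order of coordinate $j$, form $q=\lceil(2d+3)\log_2n\rceil$ consecutive blocks of $\lfloor N/q\rfloor$ points.

If the average label is $\mu$ and $D_j\le\Delta$, then every block sum is within $2\Delta$ of $\mu\lfloor N/q\rfloor$. For $\Delta=c\sqrt{N/\log n}$, Lemma A.1(a) bounds the probability of each of these independent events by $1/2$. The total failure probability is at most $n^{2d}\,d\,(n+1)\,2^{-q}\le1/n$. ∎

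Call this event $\mathcal G$. On $\mathcal G$, any box with $N(B)\ge\log^2n$ or $n|B|\ge\log^2n$ satisfies
$$N_y(B)=(1+o(1))\,nP_y(B),\qquad|\bar Y_B-f_B|\le C\sqrt{\frac{\log n}{N(B)}}.\tag{2}$$

**Lemma 3.2** (Leaf error). *Use either rule with $k\ge\log^6n$. On $\mathcal G$, the following holds for every $x$. If the full path of $x$ contains a cell with at least $k$ points on which $\sup f-\inf f\le\Delta$, then*
$$|\hat f(x)-f(x)|\le C\Big(\Delta+\frac{\log^{3/2}n}{\sqrt k}\Big).$$

*Proof.* Let $A'$ be the leaf of $x$ and let $A$ be its parent. Then $N(A)\ge k$, and $A$ lies inside the given cell. By Lemma 3.1(b), the selected cut satisfies
$$c\sqrt{k/\log n}\le|S|=N(A')\,|\bar Y_{A'}-\bar Y_A|.\tag{3}$$
In particular $N(A')\ge\log^2n$, so (2) applies to both cells.

Put $e=\sqrt{\log n/N(A')}$ and $e_0=\log^{3/2}n/\sqrt k$. By (2), $|\bar Y_{A'}-\bar Y_A|\le\Delta+Ce$. Dividing (3) by $N(A')$ gives $e^2\le Ce_0(\Delta+e)$, and hence $e\le C(\Delta+e_0)$. Finally, $|\bar Y_{A'}-f(x)|\le\Delta+Ce$. ∎

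For a constant target and $\log^6n\le k\le n$, this already bounds the error at all points by $C\log^{3/2}n/\sqrt k$, in contrast with Example 1.1.

## 4 Accuracy at Every Point

This section concerns the plain rule.

**Theorem 4.1.** *There is $\gamma=\gamma(d,\kappa,L,\beta)\in(0,1)$ such that, for all large $n$ and all $\log^6n\le k\le n^\gamma$, the plain rule satisfies*
$$\sup_{x\in[0,1]^d}\mathbb E\big(\hat f(x)-f(x)\big)^2\le\frac{C\log^3n}{k}.$$

Taking $k=\lfloor n^\gamma\rfloor$ gives a polynomial rate. Taking $k=\lceil\log^6n\rceil$ gives consistency without knowledge of any parameter. In both cases, the error of the classifier $\mathbb 1[\hat f\ge1/2]$ converges to the Bayes error, since its expected excess error is at most $2\,\mathbb E|\hat f(X)-f(X)|$.

The theorem follows from the fact that every side shrinks.

**Proposition 4.2.** *For each $r\in\{0,\dots,d\}$ there is $a_r\in(0,1]$ with the following property. For every $x$, with probability at least $1-n^{-a_r}$, the full path of $x$ contains a cell $A$ with $n|A|\ge n^{a_r}$ and with at least $r$ sides of length at most $n^{-a_r}$.*

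*Proof of Theorem 4.1.* Let $a=a_d$ and $\gamma=\beta a/2$. On $\mathcal G$, the cell given by Proposition 4.2 has at least $cn^a\ge k$ points, and $f$ varies on it by at most $Cn^{-\beta a}$. By Lemma 3.2, the mean squared error is at most $C(n^{-2\beta a}+\log^3n/k)+n^{-a}+2/n\le C\log^3n/k$. ∎

We next state two lemmas, deduce the proposition from them, and then prove them. The point $x$ is fixed from now on, and no constant depends on it.

### 4.1 Regular Scales and Fresh Randomness

Let $\lambda=\log_2n$. The *shape* of a box $A\subseteq[0,1]^d$ of positive volume containing $x$ is the vector $\sigma$ with $\sigma_j=\lfloor\log_2(1/\ell_j(A))\rfloor$. Its *level* is $|\sigma|=\sum_j\sigma_j$. With $M_\sigma=n2^{-|\sigma|}$, we have $2^{-d}M_\sigma<n|A|\le M_\sigma$.

Given $u\in(0,1)$, put $\Lambda=\lfloor(1-u)\lambda\rfloor$. A *chain* is a sequence of shapes $0=\sigma^0,\sigma^1,\dots,\sigma^\Lambda$ in which each step adds $1$ to one coordinate. There are at most $d^\lambda$ chains, and all their shapes have $M_\sigma\ge n^u$.

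A shape $\sigma$ has one of the following properties if the inequality holds for every box $A\ni x$ of shape $\sigma$ and every coordinate $j$.

- $\mathsf U(K)$: $\ |Z(A;j,t)|\le K\sqrt{M_\sigma}$ for all $t$.
- $\mathsf L(\eta)$: $\ \sup_t|Z(A;j,t)|\ge\eta\sqrt{M_\sigma}$.
- $\mathsf E(\zeta,b)$: $\ |Z(A;j,t)|\le\zeta\sqrt{M_\sigma}$ whenever $(j,t)$ is not $b$-balanced.

**Lemma 4.3** (Most scales are regular). *Fix $u\in(0,1)$ and $\varepsilon>0$. There are $K,\eta>0$, and for every $\zeta>0$ there is $b\in(0,1/2)$, such that the following holds with probability at least $1-C/n$. In every chain, each of $\mathsf U(K)$, $\mathsf L(\eta)$ and $\mathsf E(\zeta,b)$ fails for at most $\varepsilon\lambda$ shapes.*

For the second lemma, fix a coordinate $j$. Let $\mathcal F_\tau$ be generated by:

- all labels, and all coordinates other than $j$ of all sample points;
- the cells $A_0,\dots,A_\tau$ and the indices of the points in each;
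- for each of these cells, the multiset of pairs $(X_{ij},Y_i)$ over its points.

We repeat the last cell if the path has ended. The cut of $A_\tau$ is $\mathcal F_\tau$-measurable. If that cut is not along $j$, then the indices of the points in $A_{\tau+1}$ are also $\mathcal F_\tau$-measurable, as is $D_i(A_{\tau+1})$ for every $i\ne j$.

**Lemma 4.4** (Fresh randomness). *For all $\vartheta,\Gamma>0$ there are $\pi,M_0>0$ with the following property. Let $M\ge M_0$ be $\mathcal F_\tau$-measurable. On the event that $A_\tau$ is cut along a coordinate other than $j$ and*
$$N_1(A_{\tau+1})\ge\vartheta M,\qquad N_1(A_\tau\setminus A_{\tau+1})\ge\vartheta M,\qquad1-\bar Y_{A_{\tau+1}}\ge\vartheta,\tag{4}$$
*we have $\Pr\big[D_j(A_{\tau+1})>\Gamma\sqrt M\ \big|\ \mathcal F_\tau\big]\ge\pi$.*

### 4.2 Every Side Shrinks

*Proof of Proposition 4.2.* The root gives the case $r=0$ with $a_0=1$. Suppose the claim holds for some $r<d$ with $a=a_r$, and set $u=\beta a/4$. Fix a set $F$ of $r$ coordinates. Let $J$ be its complement, and fix $j\in J$.

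For a constant $\delta\in(0,u/4]$ chosen at the end, let $\mathcal B_F$ be the event that both of the following hold on the full path.

1. Some cell has $n|A|\ge n^a$ and $\ell_i(A)\le n^{-a}$ for all $i\in F$.
2. Every cell with $n|A|\ge n^{u/3}$ has $\prod_{i\in J}\ell_i(A)>n^{-\delta}$.

It suffices to show that $\Pr[\mathcal B_F]$ is polynomially small. Indeed, suppose that condition 1 holds and condition 2 fails. The deeper of the two cells involved has $n|A|\ge n^{u/3}$, has its sides in $F$ of length at most $n^{-a}$, and has a further side of length at most $n^{-\delta/d}$. A union bound over $F$ then completes the induction, with $a_{r+1}$ small enough.

We work on $\mathcal B_F\cap\mathcal G$ and on the events from three applications of Lemma 4.3.

**Step 1: The window.** Let $A_{\tau^*}$ be the first cell of level above $\Lambda$. It exists because every cell of level at most $\Lambda$ has at least $cn^u$ points and is therefore cut. Each child of a cut has at least $|S|$ points, so Lemma 3.1 gives $n|A_{\tau^*}|\ge n^{u/3}$. Condition 2 therefore applies to $A_{\tau^*}$.

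Pass from each $A_\tau$ to $A_{\tau+1}$ by sliding one face continuously. The shapes encountered, up to level $\Lambda$, form a chain $(\sigma^m)$. Say that cut $\tau$ *exits* level $m$ if
$$\operatorname{level}(A_\tau)\le m<\operatorname{level}(A_{\tau+1}).$$
Each level $m\le\Lambda$ is exited by exactly one cut. By condition 2, cuts along $J$ exit fewer than $\delta\lambda\le u\lambda/4$ of these levels.

The *window* consists of the levels in $[(1-2u)\lambda,(1-u)\lambda]$. The cell in condition 1 has level at most $(1-a)\lambda$, so it precedes the window. Hence every box $B$ encountered in the window has
$$n|B|\,\ell_i(B)^\beta\le n^{2u-\beta a}=o(1)\qquad\text{for all }i\in F.\tag{5}$$
By Lemma 2.3(a), its signals along $F$ are $o(1)$.

**Step 2: Many cuts leave a large sibling.** Apply Lemma 4.3 with $\varepsilon=u/8$ to obtain $\eta$, and then with $\zeta=\eta/7$ to obtain $b$. Call a window level *regular* if its shape has $\mathsf L(\eta)$ and $\mathsf E(\eta/7,b)$. Cuts along $F$ exit at least $u\lambda/2-1\ge u\lambda/3$ regular levels.

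Suppose cut $\tau$ is $(i,t)$ with $i\in F$, and that it exits a regular level $m$. We find a box $B$ of shape $\sigma^m$ such that
$$A_{\tau+1}\subset B\subseteq A_\tau,\qquad|S(B;i,t)|\ge D_i(B)/6.\tag{6}$$

If $A_\tau$ has level $m$, take $B=A_\tau$. Otherwise, stop the sliding face when side $i$ has length exactly $2^{-\sigma^m_i}$. We treat the case $A_{\tau+1}=A_\tau^-$, as the other is symmetric. Then $B=A_\tau\cap\{z_i\le t_B\}$ for some $t_B$, and for $t'\le t_B$,
$$S(B;i,t')=S(A_\tau;i,t')-\frac{N(B\cap\{z_i\le t'\})}{N(B)}\,S(A_\tau;i,t_B).$$
This gives $D_i(B)\le2D_i(A_\tau)$. The cell $A_{\tau+1}$ lies in the lower half of $B$, so $N(A_{\tau+1})\le\frac23N(B)$ by (2) and Lemma 2.3. Since $t$ attains $D_i(A_\tau)$, the identity also gives $|S(B;i,t)|\ge D_i(A_\tau)/3$. This proves (6).

By (5), (6) and $\mathsf L(\eta)$, we have $|Z(B;i,t)|>\frac\eta7\sqrt{M_{\sigma^m}}$. So $(i,t)$ is a $b$-balanced cut of $B$. Consequently
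$$|A_\tau\setminus A_{\tau+1}|\ge b\,|A_{\tau+1}|,\tag{7}$$
and the level of $A_{\tau+1}$ is at most $m+1+\log_2(1/b)$.

Thus a single cut along $F$ exits at most $1+\log_2(1/b)$ regular levels. Put $c_1=u/\big(12(1+\log_2(1/b))\big)$. At least $4c_1\lambda$ cuts along $F$ exit a window level and satisfy (7).

**Step 3: Many cuts give $J$ an opportunity.** The parents $A_\tau$ of these cuts have distinct levels, and so do their children $A_{\tau+1}$. For all but two of the cuts, both parent and child lie in the window. Apply Lemma 4.3 with $\varepsilon=c_1$ to obtain $K$. At least $c_1\lambda$ cuts remain for which parent and child lie in the window and have $\mathsf U(K)$.

Consider one of them, and let $M\ge M'$ be the values of $M_\sigma$ for its parent and child. The selected cut is along $F$, so its residual sum is at most $K\sqrt M+o(1)$ in absolute value. By greedy optimality, the same is true of every cut of $A_\tau$. Hence all signals of $A_\tau$ are at most $(2K+1)\sqrt M$ in absolute value.

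Only one side changes, so $|A_{\tau+1}|/|A_\tau|\le2M'/M$. Put $\Gamma=4K+4$. Lemma 2.3, (5) and $\mathsf U(K)$ give
$$\sup_{i,t}|S^\circ(A_{\tau+1};i,t)|\le(\Gamma-1)\sqrt{M'},\qquad\max_{i\in F}D_i(A_{\tau+1})\le\Gamma\sqrt{M'}.\tag{8}$$
By (2) and (7), condition (4) also holds, with $M'$ in place of $M$ and with $\vartheta=\kappa^2b\,2^{-d-2}$.

Now, for an arbitrary sample, call step $\tau$ an *opportunity* if:

- its cut is along $F$, raises the level, and produces a child $A_{\tau+1}$ in the window;
- conditions (4) and (8) hold for the value $M'$ of that child.

This event is $\mathcal F_\tau$-measurable. We have shown that, on the events under consideration, there are at least $c_1\lambda$ opportunities.

**Step 4: Many opportunities succeed.** An opportunity *succeeds* if $D_j(A_{\tau+1})>\Gamma\sqrt{M'}$. This event is $\mathcal F_{\tau+1}$-measurable. By Lemma 4.4, its conditional probability is at least a constant $\pi$. Comparison with a binomial variable and the Chernoff bound give
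$$\Pr\big[\text{at least }c_1\lambda\text{ opportunities and fewer than }\pi c_1\lambda/2\text{ successes}\big]\le e^{-\pi c_1\lambda/8}.\tag{9}$$

After a success, (8) shows that the cut of $A_{\tau+1}$ is along $J$ and has $|Z|>\sqrt{M'}$. Apply Lemma 4.3 with $\varepsilon=\pi c_1/4$ and $\zeta=1$ to obtain $b'$. The children at different opportunities have distinct levels. So, outside the event in (9), at least $\pi c_1\lambda/4$ cuts before $A_{\tau^*}$ are along $J$ and are $b'$-balanced. Therefore
$$\prod_{i\in J}\ell_i(A_{\tau^*})\le(1-b')^{\pi c_1\lambda/4}.$$

None of $b',\pi,c_1$ depends on $\delta$. Choose $\delta\le u/4$ so small that the right side is at most $n^{-\delta}$. This contradicts condition 2. Hence $\Pr[\mathcal B_F]\le C/n+e^{-\pi c_1\lambda/8}$, which is polynomially small. ∎

### 4.3 Fresh Randomness from Permutations

*Proof of Lemma 4.4.* Permute the $j$-th coordinates of the label-1 points in $A_\tau$. These points stay in $A_\tau$ because it is a product set. In $A_\tau$ and in each of its ancestors, the multiset of (coordinate value, label) pairs is unchanged for every coordinate. By induction from the root, all variables generating $\mathcal F_\tau$ are unchanged, including the set of permuted indices.

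We may therefore refine $\mathcal F_\tau$ by conditioning on the orbit of the sample under these permutations. The only remaining randomness is the assignment of the known $j$-th coordinates to the label-1 points of $A_\tau$. Each assignment has probability proportional to $\prod_ip_1(X_i)$, where the product is over those points.

Choose $t$ so that a fraction $w\in[1/3,1/2]$ of the known values are at most $t$, and call these values *low*. Let $q=\lceil\vartheta M\rceil$. Independently of the assignment, select $q$ label-1 points from each child of $A_\tau$ uniformly at random, and match the two selections uniformly at random. A pair is *mixed* if exactly one of its values is low.

For every assignment, one child has a fraction at least $w$ of low values among its label-1 points, and the other has a fraction at most $w$. So each pair is mixed with probability at least $w(1-w)\ge2/9$. It follows that, with probability at least $1/9$, the number $q'$ of mixed pairs is at least $q/9$.

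Condition further on the matching, the unordered values in each pair, and the values of all unpaired points. This determines $q'$. The weights factor over pairs, so the orientations of the pairs are independent. Each orientation has probability at least $\kappa^4/2$.

Let $V$ count the mixed pairs whose low value belongs to the point in $A_{\tau+1}$. Then
$$S(A_{\tau+1};j,t)=(1-\bar Y_{A_{\tau+1}})(V-z),$$
where $z$ and $\bar Y_{A_{\tau+1}}$ are fixed by the conditioning. If $q'\ge q/9$, then $|V-z|>3\Gamma\vartheta^{-3/2}\sqrt{q'}$ implies $|S|>\Gamma\sqrt M$. For large $M_0$, Lemma A.1(b) bounds the probability of this deviation below by a positive constant. ∎

### 4.4 Constant Noise at Most Scales

Every box of shape $\sigma$ containing $x$ lies in
$$R_\sigma=\prod_j\,[x_j-2^{-\sigma_j},\,x_j+2^{-\sigma_j}].$$
Extend the densities by zero outside the cube, and define
$$\omega_\sigma(\rho)=M_\sigma^{-1/2}\sup\big\{|\nu_0(B)|+|\nu_1(B)|:\ B\subseteq R_\sigma\text{ a box},\ |B|\le\rho\,2^{-|\sigma|}\big\}.$$

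We use Poissonization twice. If the sample size is $\mathrm{Poisson}(n)$, the two classes form independent Poisson processes with intensities $np_0$ and $np_1$. The sample size equals $n$ with probability at least $1/(3\sqrt n)$. So an event of probability at most $n^{-2}$ in the Poisson model has probability at most $1/n$ in ours.

**Lemma 4.5.** *There is $C_0=C_0(d,\kappa)$ such that, for any fixed $u\in(0,1)$ and $\rho\in(0,1]$, with probability at least $1-1/n$ every chain satisfies*
$$\sum_{m=0}^\Lambda\omega_{\sigma^m}(\rho)\le C_0\,\rho^{1/4}\lambda.$$

*Proof.* Work in the Poisson model and fix a chain. Abbreviate $R_m=R_{\sigma^m}$ and $M_m=n2^{-m}$. Define the disjoint regions $Q_g=R_g\setminus R_{g+1}$ for $g<\Lambda$, and $Q_\Lambda=R_\Lambda$. Let
$$U_g(v)=\sup\Big\{\sum_y|\nu_y(B\cap Q_g)|:\ B\subseteq R_g\text{ a box},\ |B|\le v2^{-g}\Big\}.$$
Splitting each box among these regions gives
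$$\sum_m\omega_{\sigma^m}(\rho)\le\sum_gT_g,\qquad\text{where }T_g=\sum_{m\le g}M_m^{-1/2}\,U_g(\rho2^{g-m}).$$
The variables $T_g$ are independent, because $T_g$ depends only on the points in $Q_g$.

Rescale $R_g$ to the unit cube and apply Lemma A.2 to each process restricted to $Q_g$. This gives $\|U_g(v)\|_{\psi_1}\le Cv^{1/4}\sqrt{M_g}$ for $v\ge\rho$. Hence
$$\|T_g\|_{\psi_1}\le C\sum_{h\ge0}2^{-h/2}(\rho2^h)^{1/4}\le C'\rho^{1/4}.$$
By independence and Markov's inequality,
$$\Pr\Big[\sum_gT_g>C_0\rho^{1/4}\lambda\Big]\le2^{\lambda+1}e^{-C_0\lambda/C'}.$$
For large $C_0$ this is at most $d^{-\lambda}n^{-2}$. A union bound over chains finishes the proof. ∎

*Proof of Lemma 4.3.* Put $K_0=3C_0/\varepsilon$. For each fixed $\rho$, Lemma 4.5 shows that
$$\omega_\sigma(\rho)\le K_0\rho^{1/4}\tag{10}$$
fails for at most $\varepsilon\lambda/3$ shapes in any chain. We use this for three values of $\rho$, together with $\mathcal G$.

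*Properties $\mathsf U$ and $\mathsf E$.* By (1), inequality (10) at $\rho=1$ implies $\mathsf U(2K_0)$. If a child has $|A'|<b|A|$, then $N(A')/N(A)\le Cb$ on $\mathcal G$. So (10) at $1$ and at $b$ bounds the noise of that cut by $K_0(b^{1/4}+Cb)\sqrt{M_\sigma}$. For small $b$, this gives $\mathsf E(\zeta,b)$.

*Property $\mathsf L$: discretization.* Let $\eta=K_0\rho^{1/4}$, where $\rho\le1/8$ is chosen below, and let $q=8d+12$. Suppose $\sigma$ satisfies (10) at $1$ and at $\rho$, but $\mathsf L(\eta)$ fails for a box $A$ and a coordinate $j$. Write $M=M_\sigma$.

Divide $A$ along $j$ into slabs $B_1,\dots,B_q$ of equal width. Taking differences in (1) gives
$$\Big|\xi_A(B_h)-\frac{N(B_h)}{N(A)}\,\xi_A(A)\Big|\le2\eta\sqrt M\qquad\text{for all }h.$$
Now round three things.

- In each coordinate $i$, move the faces of $A$ inward to multiples of $\rho2^{-\sigma_i}$. The result is a box $A'\subseteq R_\sigma\cap[0,1]^d$ of volume at least $4^{-d}2^{-|\sigma|}$. Let $B'_1,\dots,B'_q$ be its equal slabs along $j$.
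- Round $f_A$ down to a multiple $\varphi$ of $\rho$. Then $0\le\varphi\le1-\kappa^2/2$.
- Round $\xi_A(A)$ toward zero to a multiple $z$ of $\rho K_0\sqrt M$. Then $|z|\le K_0\sqrt M$.

The symmetric difference of $B_h$ and $B'_h$ is a disjoint union of at most $4d$ boxes of volume at most $\rho2^{-|\sigma|}$. By (2), $N(B_h)/N(A)$ is within $C\rho$ of $P(B'_h)/P(A')$. Using (10), we obtain
$$\Big|(1-\varphi)\nu_1(B'_h)-\varphi\nu_0(B'_h)-z\,\frac{P(B'_h)}{P(A')}\Big|\le C\eta\sqrt M\qquad\text{for all }h.\tag{11}$$

Call $\sigma$ *flagged* if (11) holds for some $(A',j,\varphi,z)$ in the grids and ranges just described. There are at most $C\rho^{-2d-2}$ such tuples, and being flagged depends only on the points in $R_\sigma$. It remains to show that no chain has more than $\varepsilon\lambda/3$ flagged shapes.

*Property $\mathsf L$: counting.* Work in the Poisson model. Choose a positive integer $\Delta$ with $2^{d-\Delta}\le4^{-d}/(2q)$. Let $\sigma'$ follow $\sigma$ in a chain by at least $\Delta$ levels. Then at least half the volume of each $B'_h$ lies outside $R_{\sigma'}$.

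Condition on the points in $R_{\sigma'}$ and on all label-0 points. The counts $N_1(B'_h\setminus R_{\sigma'})$ are independent Poisson variables with means at least $cM$, so their atoms have mass at most $C/\sqrt M$. Inequality (11) confines each count to an interval of length $C\eta\sqrt M$. The conditional probability that $\sigma$ is flagged is therefore at most
$$C\rho^{-2d-2}(C\eta)^q\le CK_0^q\,\rho.$$
The same bound holds without conditioning.

If a chain has more than $\varepsilon\lambda/3$ flagged shapes, then at least $\varepsilon\lambda/(3\Delta)$ of them have levels congruent modulo $\Delta$. For a fixed set of such levels, expose the regions $R_\sigma$ from the smallest to the largest and multiply the conditional bounds. Summing over chains and sets of levels gives a total probability of at most
$$d^\lambda\,2^{\lambda+1}\,(CK_0^q\rho)^{\varepsilon\lambda/(3\Delta)}.$$
This is at most $n^{-2}$ for a small enough constant $\rho$. ∎

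## 5 Uniform Accuracy

### 5.1 A Single Tree for Every Hölder Target

Under the weighted rule, the noise along a long side scores higher than the noise along a much shorter side. This lets us control all paths at once.

**Theorem 5.1.** *Let $q=\beta/(1+\beta)$ and $k=\lceil n^{q^d/2}\rceil$. With probability at least $1-2/n$, the weighted rule satisfies*
$$\|\hat f-f\|_\infty\le Cn^{-\beta q^d/5}.$$

*Proof.* Work on $\mathcal G$ and put $h=n^{-q^d/5}$. Consider a cell with $N\ge\log^6n$ points and a side longer than $h$. Suppose it is cut along $j$. Let $\theta$ be the volume fraction of the smaller child, and let $w=\theta\ell_j$ be the length of that child's new side.

Lemma 2.3(a), (1) and Lemma 3.1(a) give
$$D_j\le C\big(N\theta\ell_j^\beta+\sqrt{\theta N\log n}+\log n\big).$$
The last term is $o(D_j)$ by Lemma 3.1(b), so it can be absorbed. Comparing the selected score with the best score along the longest side gives
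$$\frac{chN}{\log n}\le\ell_jD_j^2\le C\big(N^2w^{1+\beta}+wN\log n\big).$$
So the new side of either child has length at least
$$w\ge\frac{ch}{\log^2n}\,N^{-1/(1+\beta)}.\tag{12}$$

Let $A$ be a cell of the full tree whose proper ancestors all have a side longer than $h$. We show by induction on depth that $N(A)\ge k$. By the inductive hypothesis, (12) applies to all earlier cuts.

List the side lengths $w_1,\dots,w_d$ of $A$ in the order in which they were last cut, with uncut sides first. Put $V_r=nw_1\cdots w_r$ and $V_0=n$. When side $r$ was last cut, sides $1,\dots,r-1$ already had their final lengths. Provided $V_{r-1}\ge\log^2n$, the cell being cut therefore held at most $CV_{r-1}$ points. Then (12) yields
$$V_r\ge h'\,V_{r-1}^{\,q},\qquad\text{where }h'=ch/\log^2n.$$
This also holds for uncut sides. Since $1+q+q^2+\dots\le2$, iterating gives
$$V_r\ge(h')^2n^{q^d}\ge cn^{3q^d/5}/\log^4n$$
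for every $r$, which also verifies the proviso at each step. As $V_d=n|A|$, equation (2) gives $N(A)\ge k$.

Each cut reduces the number of points. So every full path reaches a cell with at least $k$ points and all sides at most $h$. Apply Lemma 3.2 with $\Delta=Ch^\beta$. ∎

### 5.2 Adaptation to Sparse Additive Targets

Both rules ignore irrelevant coordinates for as long as there is enough signal elsewhere.

**Theorem 5.2.** *Suppose in addition that $X$ is uniform and $f(x)=\sum_{j\in I}f_j(x_j)$ with $|I|=s\ge1$. Put $g=(\log^2n/n)^{\beta/(2\beta+s)}$ and $k=\lceil g^{-2}\rceil$. With probability at least $1-2/n$, either rule satisfies*
$$\|\hat f-f\|_\infty\le Cg^{\beta/(1+\beta)}.$$

*Proof.* Work on $\mathcal G$. The rules maximize $\ell_j^{\alpha}|S|$, with $\alpha=0$ or $\alpha=1/2$. Define
$$G(A)=\sup_{j,t}\ \frac{\ell_j(A)^{\alpha}\,|S^\circ(A;j,t)|}{n|A|}.$$
Signals vanish for $j\notin I$. For $j\in I$, let $a_j$ be the left endpoint of side $j$, and let $\bar f_j$ be the mean of $f_j$ on that side. Then
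$$\frac{S^\circ(A;j,t)}{n|A|}=\frac1{\ell_j(A)}\int_{a_j}^t(f_j-\bar f_j).\tag{13}$$

We claim that each full path, up to and including its first cell with $G\le g$, consists of cells whose sides outside $I$ are uncut and whose other sides have length at least $cg^{1/\beta}$. The root has this form. Any cell of this form has $n|A|\ge cg^{-2}\log^2n$. It therefore holds at least $k$ points, and by (1) and Lemma 3.1(a), all its cuts have $|Z|\le gn|A|/4$.

If such a cell has $G(A)>g$, the selected cut has $|S^\circ|\ge gn|A|/2$, so it is along some $j\in I$. By Lemma 2.3(a), the volume fraction $\theta$ of either child satisfies $\theta\ell_j^\beta\ge cg$. The new side has length $\theta\ell_j\ge(\theta\ell_j^\beta)^{1/\beta}\ge cg^{1/\beta}$, with a constant that does not depend on the depth. This proves the claim. Hence every full path reaches a cell with $G\le g$ and at least $k$ points.

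In that cell, fix $j\in I$ and let $e=\sup|f_j-\bar f_j|$ over side $j$. The function $f_j-\bar f_j$ is Hölder and vanishes somewhere on the side. So it has constant sign and absolute value at least $e/2$ on a subinterval of length $ce^{1/\beta}$. By (13) and $\ell_j^{\alpha-1}\ge1$, we get $g\ge ce^{1+1/\beta}$. Thus $f$ varies on the cell by at most $Cg^{\beta/(1+\beta)}$, and Lemma 3.2 completes the proof. ∎

### 5.3 Subsampled Forests

Averaging over subsamples turns the pointwise bound into a uniform one.

**Corollary 5.3.** *Let $m=\lfloor\sqrt n\rfloor$, and let $\gamma$ be as in Theorem 4.1. Let $\tilde f$ be the average of the plain trees with $k=\lfloor m^\gamma\rfloor$ over all subsamples of size $m$. With probability at least $1-C/n$,*
$$\|\tilde f-f\|_\infty\le Cn^{-\gamma/5}.$$

*Proof.* Theorem 4.1 gives $|\mathbb E\tilde f(x)-f(x)|\le Cn^{-\gamma/4}\log^{3/2}n$ for every $x$. The value $\tilde f(x)$ is a U-statistic of order $m$ with a kernel in $[0,1]$. By Hoeffding (1963), it deviates from its mean by more than $v$ with probability at most $2e^{-2\lfloor n/m\rfloor v^2}$. So with probability at least $1-1/n$, the deviation is at most $Cn^{-1/4}\sqrt{\log n}$ at all points of the grid of step $n^{-3}$.

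With probability at least $1-C/n$, in every coordinate the sample values and the endpoints $0,1$ are more than $2n^{-3}$ apart. On this event, every $x$ has a grid point within distance $n^{-3}$ that lies on the same side of every candidate threshold. The forest takes the same value at the two points, and $f$ differs between them by at most $Cn^{-3\beta}$. Since $\gamma\le\beta/2$ by construction, the bound follows. ∎

## A Standard Probability Bounds

**Lemma A.1.** *Let $V$ be a sum of $q$ independent Bernoulli variables with means in $[\vartheta,1-\vartheta]$, where $\vartheta>0$.*

*(a) There is $c(\vartheta)>0$ such that, for large $q$, $V$ falls in any given interval of length $c(\vartheta)\sqrt q$ with probability at most $1/2$.*

*(b) For every $R>0$ there is $c(\vartheta,R)>0$ such that, for large $q$ and all $z$, $\Pr[|V-z|>R\sqrt q]\ge c(\vartheta,R)$.*

*Proof.* The variance of $V$ is at least $\vartheta q/2$. By the Berry–Esseen theorem, the distribution function of the standardized sum is uniformly within $O(1/\sqrt{\vartheta q})$ of the standard normal one. This gives (a). It also shows that each of the events $V>\mathbb EV+R\sqrt q$ and $V<\mathbb EV-R\sqrt q$ has probability bounded below. For any $z$, one of them implies the event in (b). ∎

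Write $\|W\|_{\psi_1}=\inf\{v>0:\mathbb Ee^{|W|/v}\le2\}$. A centered Poisson variable with variance $\mu$ has norm $O(\sqrt\mu+1)$. The maximum of $q$ variables has norm at most $O(\log(1+q))$ times their largest norm (van der Vaart and Wellner, 1996, Lemma 2.2.2).

**Lemma A.2.** *Let $\nu$ be the centered counting measure of a Poisson process on $[0,1]^d$ with intensity at most $C_1M$, where $M\ge1$. For every $v\ge1/M$,*
$$\Big\|\sup_{B\text{ a box},\ |B|\le v}|\nu(B)|\Big\|_{\psi_1}\le C(d,C_1)\,v^{1/4}\sqrt M.$$

*Proof.* We may assume that $v\le1$ and that no point lies on a dyadic hyperplane. Let $B_g$ be the union of the dyadic cubes of side $2^{-g}$ whose interiors lie in $B$. It is either empty or one of at most $2^{2dg}$ grid boxes. Put $g_0=\lceil\log_2(1/v)\rceil$ and $g_1=\lceil\log_2M\rceil$. Split $B$ into the following parts.

- The set $B_{g_0}$, which has volume at most $v$.
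- The sets $B_{g+1}\setminus B_g$ for $g_0\le g<g_1$. Each consists of at most $2d$ disjoint grid boxes of generation $g+1$ and volume at most $2^{1-g}$.
- The set $B\setminus B_{g_1}$. It is covered by at most $2d$ of the $d\,2^{g_1}$ dyadic slabs of width $2^{-g_1}$, each with expected count at most $C_1$.

The last part contributes at most $2d$ times the sum of $C_1$ and the largest slab count. Taking maxima over the grid boxes of each generation and over the slabs, the norm is at most
$$C\sum_{g=g_0}^{g_1}(g+1)\sqrt{2^{-g}M}\le C(g_0+1)\sqrt{vM}\le Cv^{1/4}\sqrt M.\qquad∎$$
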